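\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal dividends under a time of ruin constraint:\\ A short proof of strong duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hern\'andez and Junca proved that the dividend problem with a constraint on the time of ruin has no duality gap in the Cram\'er-Lundberg model with exponential claims. We give a short, self-contained proof. Up to additive constants, the value functions of all the Lagrangian problems are translates of one concave function. A single inequality therefore solves these problems, and differentiating it in the translation parameter leads to complementary slackness. We also show by an example that the theorem fails for general claim distributions.
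\end{abstract}

\section{Introduction}\label{Int}

In the Cram\'er-Lundberg model an insurer collects premiums at a constant rate and pays claims that form a compound Poisson process. De Finetti \cite{DF} proposed to value such a company by the expected discounted dividends it can distribute before ruin. With exponential claims this value is attained by a \emph{barrier strategy}, which pays out all the surplus above a fixed level, see \cite{Sch}.

A barrier strategy makes ruin certain, and several authors have asked how to give weight to survival as well. In \cite{Hipp} the probability of ruin is constrained in a discrete model, and in \cite{TA} a reward for the lifetime of the company is added to the objective. Hern\'andez and Junca \cite{HJ} imposed a lower bound on the expected discounted lifetime, and their main theorem says that the resulting problem has the same value as its Lagrangian dual. The theorem was extended in \cite{HJM} to a class of spectrally one-sided L\'evy processes, and in \cite{JMPY} to bounded dividend rates.

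The proof in \cite{HJ} takes the solution of the Lagrangian problem from \cite{TA}. It then studies the correspondence between barriers and multipliers, solves a second boundary value problem for the lifetime under a barrier, proves that this lifetime increases with the barrier, and treats the critical constraint level by an asymptotic computation. The proof in \cite[Section 4.1]{HJM}, the shortest we know, follows the same plan with scale functions and handles the critical level by weak duality. It rests on Loeffen's optimality theorem \cite{Loe}, on fluctuation identities for reflected processes and on log-convexity properties of scale functions.

The proof below uses none of these results. We measure the surplus from the barrier instead of from zero, and let the barrier parameter range over the whole real line. One function $h$ then solves every Lagrangian problem, including those whose optimal barrier is zero, and the multiplier increases with the parameter because $h$ is increasing and concave. The lifetime under a barrier is obtained by one differentiation, and only its continuity is needed. The critical level needs no separate analysis of the lifetime.

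The ingredients have precedents. For nonnegative multipliers, Proposition \ref{main} is the result of \cite{TA} in other coordinates. Its proof uses the usual verification argument and the usual operator $\frac{d}{dx}+\alpha$ for exponential claims, see \cite{Sch}. Value functions written in terms of the distance to the barrier are familiar from the model with positive jumps \cite{BKY}, and multipliers of both signs are allowed in \cite{Loe,JMPY}. The differentiation is the envelope argument \cite{MS}, which appears in a constrained problem of control and stopping in \cite{BGK}. Certifying optimality by complementary slackness, and letting the barrier go to infinity when no certificate exists, is the plan of \cite{HJ,HJM}. Our contribution is the parametrisation and the shorter argument it allows.

Section \ref{problem} states the problem and its dual. Section \ref{dual} solves the Lagrangian problems and Section \ref{gap} proves the theorem. Together with the verification lemma in the Appendix, these two sections are the whole proof. Section \ref{numerics} contains two examples, the second of which has a duality gap, and Section \ref{concl} concludes.

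\section{Problem formulation}\label{problem}

Fix $x_0\ge0$ and $c,\lambda,\alpha,\delta>0$. The uncontrolled surplus is
\[
X_t=x_0+ct-\sum_{i=1}^{N_t}Y_i,
\]
where $N$ is a Poisson process of rate $\lambda$ with jump times $\sigma_1<\sigma_2<\cdots$, and the claims $Y_i$ are i.i.d.\ with density $\alpha e^{-\alpha y}$, independent of $N$. Let $(\mathcal F_t)_{t\ge0}$ be the filtration generated by $X$.

A dividend strategy is a nondecreasing, adapted, c\`adl\`ag process $D$ with $D_{0-}=0$. It gives the surplus $X^D=X-D$ and the time of ruin $\tau^D=\inf\{t\ge0:X^D_t<0\}$. As in \cite{HJ}, dividends may not cause ruin and they stop at ruin:
\[
\Delta D_t\le (X_t-D_{t-})^+\quad\text{for all }t,\qquad D_t=D_{\tau^D}\quad\text{for }t\ge\tau^D.
\]
Let $\Theta$ be the set of these strategies. For $D\in\Theta$ the expected discounted dividends and lifetime are
\[
J(D)=\E\int_{[0,\tau^D]}e^{-\delta t}\,dD_t,\qquad L(D)=\E\int_0^{\tau^D}e^{-\delta t}\,dt.
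\]
Given $T\ge0$, put $K_T=\int_0^Te^{-\delta t}dt$ and call $D$ \emph{feasible} if $L(D)\ge K_T$. The constrained problem is
\begin{equation}\label{P1}\tag{P1}
V(x_0)=\sup\{J(D):D\in\Theta,\ L(D)\ge K_T\},
\end{equation}
with $\sup\emptyset=-\infty$. The Lagrangian problem with multiplier $\Lambda\in\R$ is
\begin{equation}\label{P2}\tag{P2}
V_\Lambda(x_0)=\sup_{D\in\Theta}\big\{J(D)+\Lambda\,(L(D)-K_T)\big\},
\end{equation}
and the dual of \eqref{P1} is to minimise $V_\Lambda(x_0)$ over $\Lambda\ge0$.

For $b\in\R$, let $D^b$ be the barrier strategy at level $b^+=\max\{b,0\}$. It pays $(x_0-b^+)^+$ at time $0$, and then, until ruin, it pays at rate $c$ whenever the surplus equals $b^+$. We write $D^\infty$ for the strategy that never pays.

\section{Solution of \eqref{P2}}\label{dual}

Put $\kappa=\alpha c-\lambda-\delta$. The polynomial $cr^2+\kappa r-\alpha\delta$ is negative at $0$, so it has roots $r_2<0<r_1$. Define
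\[
h(z)=\frac{1}{r_1-r_2}\Big(\frac{r_1}{r_2}e^{r_2z}-\frac{r_2}{r_1}e^{r_1z}\Big)\quad(z\le0),
\qquad h(z)=h(0)+z\quad(z>0).
\]
We have $h'(0-)=1$, and $h''(z)=\frac{r_1r_2}{r_1-r_2}(e^{r_2z}-e^{r_1z})$ for $z<0$, which is negative and tends to $0$ at the origin. Hence $h\in C^2(\R)$, and on all of $\R$
\begin{equation}\label{h}
h''\le0,\qquad h'\ge1,\qquad ch''(z)+\kappa h'(z)-\alpha\delta h(z)=-\alpha\delta z^+.
\end{equation}
The last identity holds for $z\le0$ by the choice of $r_1,r_2$, and it extends to $z>0$ because both sides have slope $-\alpha\delta$ there. To each $b\in\R$ we attach the multiplier
\begin{equation}\label{Lambda}
\Lambda(b)=\frac{\delta}{\lambda}\big[c\,h'(-b)-(\lambda+\delta)\,h(-b)\big].
\end{equation}
This is a $C^1$ function, and by \eqref{h}
\begin{equation}\label{dLambda}
\Lambda'(b)=\frac{\delta}{\lambda}\big[(\lambda+\delta)\,h'(-b)-c\,h''(-b)\big]\ge\delta .
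\end{equation}
So it has a unique zero $b_0\in\R$, and $\Lambda(b)\ge0$ exactly when $b\ge b_0$.

\begin{prop}\label{main}
For all $b\in\R$ and $D\in\Theta$,
\begin{equation}\label{key}
J(D)+\Lambda(b)L(D)\le h(x_0-b)+\frac{\Lambda(b)}{\delta},
\end{equation}
with equality for $D=D^b$. Thus $D^b$ is optimal for \eqref{P2} with multiplier $\Lambda(b)$.
\end{prop}

\begin{proof}
Write $\Lambda=\Lambda(b)$. For $x\ge0$ let $f(x)=h(x-b)+\Lambda/\delta$ and
\begin{equation}\label{g}
g(x)=cf'(x)+\lambda\int_0^xf(z)\,\alpha e^{-\alpha(x-z)}dz-(\lambda+\delta)f(x)+\Lambda .
\end{equation}
Definition \eqref{Lambda} says that $g(0)=0$. The operator $\frac{d}{dx}+\alpha$ sends the integral in \eqref{g} to $\alpha f(x)$, so \eqref{h} gives
\[
g'+\alpha g=cf''+\kappa f'-\alpha\delta f+\alpha\Lambda=-\alpha\delta(x-b)^+ .
\]
Therefore $e^{\alpha x}g(x)=-\alpha\delta\int_0^xe^{\alpha z}(z-b)^+dz$. This shows that $g\le0$, with equality on $[0,b^+]$. Also $f'\ge1$, with equality on $[b^+,\infty)$. The verification argument, Lemma \ref{ver}, now gives the claim.
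\end{proof}

\section{Solution of \eqref{P1}}\label{gap}

Inequality \eqref{key} also determines the lifetime under each barrier.

\begin{prop}\label{life}
For all $b\in\R$,
\begin{equation}\label{L}
L(D^b)=\frac1\delta-\frac{h'(x_0-b)}{\Lambda'(b)} .
\end{equation}
In particular, $b\mapsto L(D^b)$ is continuous.
\end{prop}

\begin{proof}
Fix $b$. By Proposition \ref{main}, the $C^1$ function $a\mapsto h(x_0-a)+\Lambda(a)\big(\frac1\delta-L(D^b)\big)$ is at least $J(D^b)$ on $\R$ and equals $J(D^b)$ at $a=b$. So its derivative vanishes at $b$, which is \eqref{L}.
\end{proof}

We can now prove the theorem of Hern\'andez and Junca \cite[Theorem 4.2]{HJ}.

\begin{thm}\label{strongduality}
For all $x_0\ge0$ and $T\ge0$,
\[
V(x_0)=\inf_{\Lambda\ge0}V_\Lambda(x_0).
\]
\end{thm}

\begin{proof}
If $D$ is feasible and $\Lambda\ge0$, then $J(D)\le V_\Lambda(x_0)$. Hence $V(x_0)\le\inf_{\Lambda\ge0}V_\Lambda(x_0)$. For the reverse inequality, recall from Proposition \ref{main} that
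\begin{equation}\label{VL}
V_{\Lambda(b)}(x_0)=J(D^b)+\Lambda(b)\big(L(D^b)-K_T\big).
\end{equation}
\begin{enumerate}[(i)]
\item \emph{Some $D^b$ with $b\ge b_0$ is feasible.} By continuity there is a least such $b$, say $b^*$, and either $b^*=b_0$ or $L(D^{b^*})=K_T$. In both cases the last term of \eqref{VL} vanishes at $b^*$, so $V_{\Lambda(b^*)}(x_0)=J(D^{b^*})\le V(x_0)$.

\item \emph{No such $D^b$ is feasible, but some strategy is.} Then $V(x_0)\ge0$. For $b\ge\max\{b_0,x_0\}$ the last term of \eqref{VL} is nonpositive. Moreover, $D^b$ pays nothing before time $(b-x_0)/c$ and pays at rate at most $c$ afterwards. Hence
\[
V_{\Lambda(b)}(x_0)\le J(D^b)\le\frac c\delta\,e^{-\delta(b-x_0)/c},
\]
and letting $b\to\infty$ gives $\inf_{\Lambda\ge0}V_\Lambda(x_0)\le0\le V(x_0)$.

\item \emph{No strategy is feasible.} Since $X^D\le X$, we have $L(D)\le L(D^\infty)<K_T$ for all $D\in\Theta$. As $V_0(x_0)=h(x_0-b_0)$ is finite,
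\[
V_\Lambda(x_0)\le V_0(x_0)+\Lambda\big(L(D^\infty)-K_T\big)\longrightarrow-\infty\quad\text{as }\Lambda\to\infty.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{remark}\label{regimes}
The proof does not need to know which case occurs, but the threshold found in \cite{HJ} can be read from \eqref{L}. The strategies $D^b$ and $D^\infty$ agree before time $(b-x_0)/c$, and the equation for $r_2$ can be written $(\alpha+r_2)(\lambda+\delta-cr_2)=\alpha\lambda$. Therefore
\[
L(D^\infty)=\lim_{b\to\infty}L(D^b)=\frac1\delta-\frac{\lambda e^{r_2x_0}}{\delta(\lambda+\delta-cr_2)}=\frac1\delta-\frac{\alpha+r_2}{\alpha\delta}\,e^{r_2x_0}.
\]
Furthermore, $h''(z)-r_2h'(z)=-r_2e^{r_1\min\{z,0\}}>0$. This gives $h'(x_0-b)\ge e^{r_2x_0}h'(-b)$ and $\Lambda'(b)<\frac\delta\lambda(\lambda+\delta-cr_2)h'(-b)$, so $L(D^b)<L(D^\infty)$ for every real $b$. Thus cases (i), (ii) and (iii) occur when $K_T$ is less than, equal to and greater than $L(D^\infty)$, respectively. In case (i) the strategy $D^{b^*}$ is optimal and $\Lambda(b^*)$ solves the dual. In case (ii) the value is $0$ and $D^\infty$ is optimal.
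\end{remark}

\section{Numerical examples}\label{numerics}

The first example is the one in \cite{HJ}: $\lambda=\alpha=1$, $c=1.3$ and $\delta=0.1$. Here $r_1\approx0.2109$ and $r_2\approx-0.3647$. The zero of \eqref{Lambda} is $b_0\approx0.78$, and by Remark \ref{regimes} the problem with $T=20$ becomes feasible at $x_0\approx4.239$. The values reported in \cite{HJ} are $0.8$ and $4.23$.

The second example explains why the proof has to use the claim distribution. If strategies could be chosen by an initial coin toss, the set of pairs $(J(D),L(D))$ would be convex, and duality for strictly feasible problems would follow by separation, as in \cite{PTZ}. In $\Theta$, however, nothing is random before the first claim. This is enough to make the theorem false for general continuous claim distributions, a case left open in \cite{HJ}.

\begin{prop}\label{counter}
Let the claims be uniform on $[1,1.01]$. Take $c=1$, $\lambda=0.01$, $\delta=0.99$, $x_0=\frac12$, and $T$ such that $K_T=1+\lambda/(e\delta)$. Then \eqref{P1} is strictly feasible, and
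\[
V(x_0)<0.89<0.94<\inf_{\Lambda\ge0}V_\Lambda(x_0).
\]
\end{prop}

\begin{proof}
Note that $\lambda+\delta=1$ and $K_T<1.00372<1/\delta$, so $T$ exists.

The barrier at $0$ has $J=\frac32$ and $L=1$. On $\{\sigma_1>0.51\}$, the barrier at $1.01$ pays at rate $1$ from time $0.51$ to $\sigma_1$ and survives at least until $\sigma_2$. It therefore has $J\ge e^{-0.51}>0.6$ and $L\ge1+\lambda e^{-0.51}>1.006>K_T$. Averaging the Lagrangians of these two strategies with weights $0.38$ and $0.62$ gives
\[
V_\Lambda(x_0)\ge0.942+\Lambda(1.00372-K_T)\ge0.942\qquad\text{for all }\Lambda\ge0.
\]

Now let $D$ be feasible. Since $\{t<\sigma_1\}$ is an atom of $\mathcal F_t$, before the first claim $X^D$ follows a deterministic c\`adl\`ag path $u\ge0$, with $u(0)\le\frac12$ and $u(t)-t$ nonincreasing. Put
\[
s=\inf\{t:u(t)\ge1\}\ge\tfrac12,\qquad B=\int_0^\infty e^{-t}\mathbf 1_{\{u(t)\ge1\}}dt\le e^{-s}.
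\]
Surviving the first claim requires $u(\sigma_1-)\ge1$, so $L(D)\le1+\lambda B/\delta$. Feasibility gives $B\ge1/e$, and hence $s\le1$. For $t\le s$ we have $u(t)\ge1-s+t$, so
\[
\int_0^\infty e^{-t}u(t)\,dt\ge(2-s-2e^{-s})+B\ge1-\frac1e,
\]
because the concave function in parentheses has its minimum over $[\frac12,1]$ at $s=1$. Finally, $D_t\le\frac12+t-u(t)\mathbf 1_{\{t<\sigma_1\}}$, and therefore
\[
J(D)=\delta\,\E\int_0^\infty e^{-\delta t}D_t\,dt\le\frac12+\frac1\delta-\delta\Big(1-\frac1e\Big)<0.89.\qedhere
\]
\end{proof}

\section{Conclusions and future work}\label{concl}

With exponential claims, inequality \eqref{key} yields the optimal barriers, their multipliers and their lifetimes, and strong duality follows by continuity. The translation structure comes from the exponential law, so our argument does not replace that of \cite{HJM} for other completely monotone claim densities. Proposition \ref{counter} shows that some assumption on the claims is necessary. It would be interesting to characterise the claim distributions for which the gap vanishes for all $x_0$ and $T$.

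\appendix

\section{Auxiliary Lemma}

The following verification argument is standard, and we include it for completeness. It uses the compensation formula \cite[Chapter VIII]{Bre}: if $H(s,y)$ is predictable and bounded for $s\le t$, then
\[
\E\sum_{\sigma_i\le t}H(\sigma_i,Y_i)=\lambda\,\E\int_0^t\!\int_0^\infty H(s,y)\,\alpha e^{-\alpha y}\,dy\,ds .
\]

\begin{lemma}\label{ver}
Let $\Lambda,b\in\R$ and $f\in C^1[0,\infty)$, and define $g$ by \eqref{g}. Suppose that $g\le0$ with equality on $[0,b^+]$, and that $f'\ge1$ with equality on $[b^+,\infty)$. Then $J(D)+\Lambda L(D)\le f(x_0)$ for all $D\in\Theta$, with equality for $D=D^b$.
\end{lemma}

\begin{proof}
Set $f=0$ on $(-\infty,0)$, and write $U=X^D$ and $\tau=\tau^D$. If $\tau<\infty$ then $U_\tau<0$, since otherwise $U$ would stay nonnegative until the next claim. As payments cannot cause ruin, $\Delta D_\tau=0$. Split each jump of $U$ into a claim followed by a payment. The chain rule for paths of finite variation gives
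\begin{align*}
e^{-\delta t}f(U_t)\mathbf 1_{\{t<\tau\}}=f(x_0)&+\int_0^{t\wedge\tau}e^{-\delta s}(cf'-\delta f)(U_s)\,ds\\
&+\sum_{\sigma_i\le t\wedge\tau}e^{-\delta\sigma_i}\big[f(U_{\sigma_i-}-Y_i)-f(U_{\sigma_i-})\big]-R_t,
\end{align*}
where, with $D^{\mathrm{cont}}$ the continuous part of $D$,
\[
R_t=\int_0^{t\wedge\tau}e^{-\delta s}f'(U_s)\,dD^{\mathrm{cont}}_s+\sum_{0\le s\le t\wedge\tau}e^{-\delta s}\big[f(U_s+\Delta D_s)-f(U_s)\big].
\]
Before ruin $0\le U_s\le x_0+cs$, so the compensation formula applies to the sum over claims. It yields
\[
\E R_t+\Lambda\,\E\int_0^{t\wedge\tau}e^{-\delta s}ds=f(x_0)+\E\int_0^{t\wedge\tau}e^{-\delta s}g(U_s)\,ds-\E\big[e^{-\delta t}f(U_t)\mathbf 1_{\{t<\tau\}}\big].
\]
The last term tends to $0$ as $t\to\infty$, because $f$ grows linearly. By hypothesis, $g(U_s)\le0$ for $s<\tau$ and $R_t\ge\int_{[0,t\wedge\tau]}e^{-\delta s}dD_s$. Both are equalities for $D^b$, which keeps $U$ in $[0,b^+]$ before ruin and pays only when $U_s=b^+$. Letting $t\to\infty$ and using monotone convergence finishes the proof.
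\end{proof}

\end{document}
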